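\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Orbit}{\mathcal{O}}
\newcommand{\newsec}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of Local Input to State Stability of Bipedal Walking Gaits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walking gaits are often designed on an invariant surface, the partial hybrid
zero dynamics, and then run on a robot whose torques and impacts deviate from
the model. Kolathaya, Reher and Ames showed that a periodic orbit that is
exponentially stable on this surface is locally exponentially input to state
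stable in the full order system, provided that the output gain is large and the
disturbances are small. This paper gives a short, self-contained proof of their
theorem in the same setting: locally Lipschitz dynamics and resets, state based
guards that are crossed transversally, measurable input disturbances, and errors
in the resets. The proof consists of two inequalities for the Poincar\'e map and
one induction, and uses neither Lyapunov functions nor derivatives of the flow.
It also yields an explicit condition on the gain, and a bound that is linear in
the disturbance.
\end{abstract}

\section{Introduction}

The method of hybrid zero dynamics \cite{westervelt} reduces the design of a
walking gait to a problem in few dimensions. Outputs are chosen so that their
zero set is preserved by impacts, a stable periodic orbit is found in that set,
and feedback with a gain $\epsilon$ drives the outputs to zero. In the partial
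version of the method \cite{ames}, impacts need only preserve the zero set of
the pose outputs. For large $\epsilon$, exponential stability in the hybrid zero
dynamics carries over to the full order system. This was proved for smooth
systems by Morris and Grizzle \cite{mg05,mg09}, and for Lipschitz systems by
Ames, Galloway, Sreenath and Grizzle \cite{resclf}.

Input to state stability (ISS) \cite{sontag} describes what remains of this
property under disturbances. Kolathaya, Reher and Ames \cite[Theorem~1]{kra}
showed that the orbit is exponentially ISS (e-ISS) with respect to small errors
in the torques and the impacts, and applied the result to the humanoid DURUS.
Their proof takes the gain from \cite[Theorem~2]{resclf}, and compares full and
reduced trajectories through an auxiliary time to impact function while tracking
how the constants depend on $\epsilon$. It then adds a converse Lyapunov
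function for the reduced map to a weighted Lyapunov function for the outputs,
and bounds a quadratic form in three variables as in \cite{parameter}. Converse
Lyapunov functions are also the basis of the later results
\cite{pd,layered}.

For smooth systems there is a second route. The Jacobian of the Poincar\'e map
is block triangular \cite{mg09}, which gives stability without disturbances, and
a theorem of Veer, Rakesh and Poulakakis \cite[Theorem~2]{veer} then gives local
ISS. This route differentiates the flow with respect to the input signal and
applies the implicit function theorem in a Banach space. It is developed for
$C^2$ vector fields and for inputs that are continuous between impacts, so it
does not cover the setting of \cite{kra}.

The contribution of this paper is a proof of \cite[Theorem~1]{kra} that needs
the machinery of neither route. The distance to the invariant surface obeys a
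scalar recursion of its own, and the gain is used only to make the coefficient
of that recursion less than one. Every other constant may depend on $\epsilon$
in any way, so one crude Gronwall estimate is enough. Over a fixed number of
steps the robot then stays close to a reduced order trajectory, and that
trajectory contracts by hypothesis.

The ingredients have precedents. The triangular structure is that of
\cite{mg05,mg09}, here expressed by distances instead of Jacobians, as in
reduction theorems for invariant sets \cite{reduction}. Full and reduced
trajectories are compared in \cite{resclf,kra}, and impact times are controlled
through the slope of the guard function in \cite{tucker}. Asking for decrease
only after several steps is an idea of Aeyels and Peuteman \cite{aeyels},
developed for ISS by Geiselhart and Wirth \cite{finitestep}. No result of these
papers is used in the proof.

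Section~\ref{sec:iss} fixes notation and defines e-ISS. Section~\ref{sec:model}
describes the walking model and its Poincar\'e map. Section~\ref{sec:main} states
and proves the theorem, and Section~\ref{sec:end} closes with two examples
concerning its hypotheses.

\section{Preliminaries on ISS}\label{sec:iss}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix
norm, and $|x|_Z$ for the distance from $x$ to a set $Z$. If $Z$ contains $0$ and
is closed near $0$, then every small $x$ has a nearest point $\bar x\in Z$, and
\begin{equation}\label{eq:nearest}
 |x-\bar x|=|x|_Z\le |x|,\qquad |\bar x|\le 2|x|.
\end{equation}

Let $P(x,d)$ be a partially defined map with $P(0,0)=0$. Here $d$ lists the
disturbances of all the steps, and $\|d\|$ is the supremum of their magnitudes.
We write $x_i=P^i(x_0,d)$ for the state after $i$ steps, each step using its own
entry of the list.

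\begin{definition}\label{def:eiss}
The map $P$ is (locally) e-ISS if there are $\delta,M>0$, $\rho\in(0,1)$ and
$\iota\in\mathcal K_\infty$ such that, whenever $|x_0|,\|d\|\le\delta$, all the
iterates exist and
\[
 |x_i|\le M\rho^i|x_0|+\iota(\|d\|),\qquad i\ge0.
\]
\end{definition}

As usual, $\mathcal K_\infty$ is the set of increasing homeomorphisms of
$[0,\infty)$. Following \cite[Definition~5]{kra}, a periodic orbit is called
e-ISS when its Poincar\'e map is.

\section{Walking Model and Control}\label{sec:model}

This section recalls the model of \cite{kra}, written in output coordinates.

\subsection{Hybrid model and feedback}

The robot passes cyclically through domains $v=1,\dots,p$, with indices taken
modulo $p$. For DURUS, $p=2$ and the domains are double and single support. Each
domain has velocity outputs $y_1$, pose outputs $y_2$ and zero dynamics
coordinates $z$, whose dimensions may vary with $v$. The state is
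\[
 x=(\eta_2,\zeta),\qquad \eta_2=(y_2,\dot y_2),\qquad \zeta=(y_1,z).
\]
The linearizing feedback $u_{\rm IO}$ with gain $\epsilon>0$ imposes
$\dot y_1=-\epsilon y_1$ and $\ddot y_2=-2\epsilon\dot y_2-\epsilon^2y_2$. Write
the applied torque as $u=u_{\rm IO}+d_v$, with $d_v$ a bounded measurable
function of time. The dynamics are affine in the torque, so they take the form
\begin{equation}\label{eq:flow}
 \dot x=F_v(x)+G_v(x)d_v,
\end{equation}
and the $\eta_2$ rows of this equation are
\begin{equation}\label{eq:eta}
 \dot\eta_2=A_\epsilon\eta_2+B_v(x)d_v,\qquad
 A_\epsilon=\begin{bmatrix}0&\mathbf 1\\
 -\epsilon^2\mathbf 1&-2\epsilon\mathbf 1\end{bmatrix}.
\end{equation}
The time based linear feedback law $u^t_{\rm PD}$ of \cite{kra} is the case
$d_v=u^t_{\rm PD}-u_{\rm IO}$, evaluated along the closed loop trajectory.

When the state first reaches the guard $S_v$, it jumps to
$\Delta_v(x)+d_\Delta$ in domain $v+1$, where $d_\Delta$ is the error in the reset
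map. As in the proof in \cite{kra}, guards are conditions on the state. The
disturbances may change from step to step, and $\|d\|$ is the supremum of all the
$|d_v(t)|$ and $|d_\Delta|$. This quantity is called $\|d\|_{\max}$ in
\cite{kra}. Put
\[
 Z_v=S_v\cap\{\eta_2=0\}.
\]

\begin{assumption}\label{as:model}
$F_v$ and $G_v$ are locally Lipschitz on an open set containing the domain and
its guard, and $\Delta_v$ is locally Lipschitz on $S_v$. The $\eta_2$ component
$\Delta_v^{\eta_2}$ of the reset vanishes on $Z_v$ (hybrid invariance).
\end{assumption}

For $d=0$, both the flows and the resets then preserve the condition $\eta_2=0$.
The restricted system is the \emph{partial hybrid zero dynamics} (PHZD).

\subsection{Periodic orbits and return maps}

Let $\Orbit$ be a periodic orbit of the PHZD, regarded also as an orbit of the
full order system. In domain $v$ it is an undisturbed solution $\phi_v^*$ that
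reaches the guard at a time $T_v^*>0$. We translate $\zeta$ in each domain so
that $\phi_v^*(T_v^*)=0$, and hence $\phi_v^*(0)=\Delta_{v-1}(0)$.

\begin{assumption}\label{as:guard}
The orbit crosses the guards transversally. That is, $S_v$ coincides near $0$
with the zero set of a $C^1$ function $h_v$ such that
$\nabla h_v(0)^TF_v(0)<0$, and $\phi_v^*(t)\notin\overline{S_v}$ for
$0\le t<T_v^*$.
\end{assumption}

Transversality enters \cite{kra} through the Lipschitz time to impact function
taken from \cite{resclf}, and it cannot be omitted (Example~\ref{ex:graze}). The
last condition is automatic if only impacts in a small ball about $0$ are
counted, as in the definition of the time to impact in \cite{kra}.

For $x\in S_{v-1}$, let $P_v(x,d)$ be the point obtained by resetting $x$ and
following \eqref{eq:flow} until it first meets $S_v$. The Poincar\'e map on
$S=S_p$ is $P=P_p\circ\dots\circ P_1$. The restriction of $P(\cdot,0)$ to $Z=Z_p$
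is the Poincar\'e map of the PHZD. Thus $\Orbit$ is \emph{exponentially stable in
the PHZD}, with rate $\xi\in(0,1)$, if there is $N>0$ such that for all small
$x\in Z$
\begin{equation}\label{eq:reduced}
 |P^i(x,0)|\le N\xi^i|x|,\qquad i\ge0.
\end{equation}

\section{ISS of the Full Order Orbit}\label{sec:main}

We first say how large the gain should be. Let $L_v$ be a Lipschitz constant of
$\Delta_v^{\eta_2}$ near $0$. The $\eta_2$ component of $F_v(0)$ is zero, so
transversality forces $\nabla_\zeta h_v(0)\ne0$. Define
\begin{equation}\label{eq:a}
 \kappa_v=1+\frac{4|\nabla h_v(0)|}{|\nabla_\zeta h_v(0)|},\qquad
 a=\prod_{v=1}^p 2\kappa_vL_v\|e^{A_\epsilon T_v^*}\|.
\end{equation}
The matrix $A_\epsilon+\epsilon\mathbf 1$ has square zero and norm
$1+\epsilon^2$, so
\begin{equation}\label{eq:exp}
 \|e^{A_\epsilon t}\|\le\big(1+(1+\epsilon^2)t\big)e^{-\epsilon t},\qquad t\ge0.
\end{equation}
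For a given orbit, guards and resets, it follows that $a\to0$ as
$\epsilon\to\infty$. In particular, \emph{$a<1$ for every sufficiently large
$\epsilon$.}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:guard} hold, let $\Orbit$ be
exponentially stable in the PHZD with rate $\xi$, and let $\epsilon$ be large
enough that $a<1$. Then $\Orbit$ is e-ISS. More precisely, for every $\rho$ with
$\max\{a,\xi\}<\rho<1$ there are $M,\delta>0$ such that, if $x_0\in S$ and
$|x_0|,\|d\|\le\delta$, then all the iterates exist and
\begin{equation}\label{eq:main}
 |x_i|\le M\big(\rho^i|x_0|+\|d\|\big),\qquad i\ge0.
\end{equation}
This applies in particular to the linear feedback law $u^t_{\rm PD}$ whenever the
resulting disturbance satisfies $\|d\|\le\delta$.
\end{theorem}

This is \cite[Theorem~1]{kra}, with $\{x\in S:|x|<\delta\}$ as the neighborhood
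$\mathbb B_*$ of that paper. The bound $\|d\|\le\delta$ is a hypothesis in both
statements. Assumptions~2 and~3 of \cite{kra} postulate that it can be met by
tuning and identification, and they play no other role here.

\begin{remark}
The PHZD contains the equation $\dot y_1=-\epsilon y_1$, so \eqref{eq:reduced}
refers to the gain in use. We need no uniformity of $N$ or $\xi$ in $\epsilon$.
In \cite{kra} the orbit is treated as fixed while $\epsilon$ grows. If it moves
with $\epsilon$, Theorem~\ref{thm:main} applies unchanged, and \eqref{eq:exp}
still gives $a\to0$ provided that the $T_v^*$ stay away from zero and the
$\kappa_vL_v$ grow at most polynomially.
\end{remark}

From now on $\epsilon$ is fixed, and constants may depend on it. All that we need
from the differential equations is the following lemma.

\begin{lemma}\label{lm:step}
Under Assumptions~\ref{as:model} and~\ref{as:guard} there are $r,C>0$ such that,
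for $x,x'\in S$ with $|x|,|x'|,\|d\|\le r$, the point $P(x,d)$ exists and
\begin{align}
 |P(x,d)-P(x',0)|&\le C\big(|x-x'|+\|d\|\big),\label{eq:lip}\\
 |P(x,d)|_Z&\le a|x|_Z+C\|d\|.\label{eq:contract}
\end{align}
\end{lemma}

\begin{proof}
It suffices to prove this for each $P_v$, with distances measured to $Z_{v-1}$
and $Z_v$, and with $2\kappa_vL_{v-1}\|e^{A_\epsilon T_v^*}\|$ in place of $a$.
Indeed, \eqref{eq:lip} with $x'=0$ shows that $P_v$ sends small data to small
points. So the maps can be composed, and the inequalities compose with them. We
drop the index $v$ from $F,G,h,\phi^*,T^*$, and let $C$ change from line to line.

\newsec{Reaching the guard.}
Choose $c>0$ and an open ball $U$ about $0$ in which $S_v=\{h=0\}$,
$\nabla h^TF\le-c$, and $F$ and $\nabla h$ are bounded. Continue $\phi^*$ past
$T^*$, and choose $I=[T^*-\tau,T^*+\tau]$, with $0<\tau<T^*$, so short that
$\phi^*(t)\in U$ and $\|e^{A_\epsilon t}\|\le2\|e^{A_\epsilon T^*}\|$ for
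$t\in I$.

Let $\phi$ be the disturbed solution from $\Delta_{v-1}(x)+d_\Delta$, and $\psi$
the undisturbed solution from $\Delta_{v-1}(x')$, both continued through the
guard. On a compact tube about $\phi^*$, $F$ is Lipschitz and $G$ is bounded.
While the solutions remain in the tube, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
 |\phi(t)-\psi(t)|\le C\big(|x-x'|+\|d\|\big),\quad t\le T^*+\tau.
\end{equation}
For $x'=0$ we have $\psi=\phi^*$. Hence, for small $r$, the solution $\phi$ cannot
leave the tube by time $T^*+\tau$, and is as close to $\phi^*$ as we wish. The
same holds for every $\psi$, which is a special case of $\phi$. Both therefore
inherit three open properties of $\phi^*$: they avoid $\overline{S_v}$ on
$[0,T^*-\tau]$, they lie in $U$ during $I$, and $h$ has opposite signs at the two
ends of $I$. By the intermediate value theorem, $\phi$ and $\psi$ first meet
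$S_v$ at times $T,T'\in I$.

\newsec{Proof of \eqref{eq:lip}.}
During $I$, the function $h(\psi(t))$ decreases at rate at least $c$. Since
$h(\psi(T'))=0=h(\phi(T))$,
\[
 c|T-T'|\le|h(\psi(T))-h(\phi(T))|\le C|\psi(T)-\phi(T)|.
\]
Also $|\psi(T)-\psi(T')|\le C|T-T'|$, because $F$ is bounded on $U$. Thus
$|\phi(T)-\psi(T')|\le C|\phi(T)-\psi(T)|$, and \eqref{eq:gronwall} gives
\eqref{eq:lip}.

\newsec{Proof of \eqref{eq:contract}.}
Write $\phi(t)=(\eta_2(t),\zeta(t))$. We chain three inequalities, for the reset,
the flow and the guard:
\begin{align*}
 |\eta_2(0)|&\le L_{v-1}|x|_{Z_{v-1}}+\|d\|,\\
 |\eta_2(T)|&\le 2\|e^{A_\epsilon T^*}\|\,|\eta_2(0)|+C\|d\|,\\
 |\phi(T)|_{Z_v}&\le\kappa_v|\eta_2(T)|.
\end{align*}
The first holds because $\Delta_{v-1}^{\eta_2}$ vanishes at a point of $Z_{v-1}$
nearest to $x$. The second is variation of constants in \eqref{eq:eta}. For the
third, note that $\phi(T)$ is small by \eqref{eq:lip}, and let $n$ be the unit
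vector along $\nabla_\zeta h(0)$. Near $0$ we have
$|\nabla h|\le2|\nabla h(0)|$ and
$n^T\nabla_\zeta h\ge\frac12|\nabla_\zeta h(0)|$. The former bound gives
$|h(0,\zeta(T))|\le2|\nabla h(0)|\,|\eta_2(T)|$. By the latter, $h$ then vanishes
at $(0,\zeta(T)+sn)$ for some $|s|\le(\kappa_v-1)|\eta_2(T)|$. This point lies in
$Z_v$, within $\kappa_v|\eta_2(T)|$ of $\phi(T)$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r$ and $C$ from Lemma~\ref{lm:step}. Fix $m\ge1$ with
$4N\xi^m\le\rho^m$, and put $K=(1+C)^m$. Choose $0<R\le r/(2K)$ such that
\eqref{eq:reduced} holds for $x\in Z$ with $|x|\le R$. If
$|x|,|x'|,\|d\|\le R$, repeated use of \eqref{eq:lip} shows that the first $m$
iterates exist, have norm at most $r$, and satisfy
\begin{equation}\label{eq:msteps}
 |P^j(x,d)-P^j(x',0)|\le K\big(|x-x'|+\|d\|\big),\quad j\le m.
\end{equation}
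Set
\[
 b=1+\frac{C}{1-a},\qquad M=\frac{2Kb}{\rho^m},\qquad \delta=\frac{R}{4M},
\]
and let $w_i=\rho^i|x_0|+\|d\|$. Then $\rho^jw_i\le w_{i+j}$ and
$Mw_i\le R/2$. We show by induction that $x_i$ exists and $|x_i|\le Mw_i$.

For $i<m$, \eqref{eq:msteps} with $x'=0$ gives $|x_i|\le Kw_0\le Mw_i$. Now let
$i\ge0$, and suppose that the claim holds for all indices below $i+m$. Then
\eqref{eq:contract} applies at each of the first $i$ steps, and summing a
geometric series gives
\[
 |x_i|_Z+\|d\|\le a^i|x_0|+b\|d\|\le bw_i.
\]
Let $\bar x_i\in Z$ be nearest to $x_i$, so that $|\bar x_i|\le2|x_i|\le R$ by
\eqref{eq:nearest}. Compare the next $m$ steps from $x_i$ with $m$ undisturbed
steps from $\bar x_i$. By \eqref{eq:msteps} and \eqref{eq:reduced}, $x_{i+m}$
exists and
\begin{align*}
 |x_{i+m}|&\le|P^m(\bar x_i,0)|+K\big(|x_i|_Z+\|d\|\big)\\
 &\le 2N\xi^mMw_i+Kbw_i\\
 &\le\tfrac12M\rho^mw_i+\tfrac12M\rho^mw_i\le Mw_{i+m}.\qedhere
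\end{align*}
\end{proof}

\section{Examples and Conclusions}\label{sec:end}

Exponential stability in the PHZD is necessary for e-ISS, as one sees by taking
$d=0$ and $x_0\in Z$. Two further features of Theorem~\ref{thm:main}, both left
implicit in \cite{kra}, are also unavoidable: transversality cannot simply be
dropped, and the neighborhood must be allowed to depend on the gain. To see
this, take one domain with state $(y,\dot y,z)\in\mathbb R^3$ and
\[
 \ddot y=-2\epsilon\dot y-\epsilon^2y,\quad \dot z=1,\quad
 \Delta(y,\dot y,z)=(2y,0,-1).
\]
The orbit is $y=\dot y=0$, $-1\le z\le0$. For both guards below $Z=\{0\}$, so
\eqref{eq:reduced} holds trivially.

\begin{example}\label{ex:graze}
Let $h=y+z^2$, so that the orbit grazes the guard. Start at the origin, with a
reset error $(s,0,0)$ and $s>0$. Then $y(t)=s(1+\epsilon t)e^{-\epsilon t}$ stays
positive. The guard is never reached, however small $s$ is and however large
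$\epsilon$ is.
\end{example}

\begin{example}\label{ex:peak}
Let $h=\dot y-z$, so that Theorem~\ref{thm:main} applies for large $\epsilon$.
Take $d=0$ and start from a point of the guard with $y=s\ge e/(2\epsilon)$. Then
$y(t)=2s(1+\epsilon t)e^{-\epsilon t}$. The value of $h$ is $1$ at $t=0$, and
$1-1/\epsilon-2s\epsilon/e<0$ at $t=1/\epsilon$. So the next impact occurs before
time $1/\epsilon$, with $y\ge4s/e$. Since $4/e>1$, the iterates from $(s,0,0)$
diverge. Hence $\delta<e/(2\epsilon)$ in Definition~\ref{def:eiss}. This is an
instance of peaking \cite{peaking}.
\end{example}

\newsec{Conclusions.}
The theorem of \cite{kra} follows from two properties of a single step: the step
is Lipschitz in the sense of \eqref{eq:lip}, and it contracts the distance to the
PHZD up to an error proportional to the disturbance. The resulting condition
$a<1$ on the gain involves the resets, the guards and the durations of the
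domains, but not the stability margin of the reduced orbit. Whether a given PD
controller keeps the disturbance below $\delta$ is a separate question, which is
not addressed here. See \cite{pd} for a direct analysis of PD control.

\end{document}
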